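# POLYNOMIALLY BOUNDED STEP SIZES CANNOT IMPROVE THE COMPLEXITY EXPONENT OF SPECTRAL PROJECTION METHODS FOR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Barzilai-Borwein steps are widely used to speed up hyperplane projection methods for monotone equations. We determine, up to logarithmic factors, what any step-size rule can achieve in the dimension-independent worst case when the search direction is parallel to $-F(x_k)$. For all $N$ and $H\ge\max\{N,3\}$ we construct one $L$-Lipschitz monotone equation with a solution within distance $R$ of the starting point. On it, the first $N$ iterates have residual at least $cLR/(\sqrt N(\ln H)^{525})$ for every choice of trial steps in $[0,H/L]$ and relaxation factors in $[0,2]$. A constant step already attains $2LR/\sqrt N$. The lower bound also holds for the extragradient method with two arbitrary step sequences in $[0,H/L]$, provided that its iterates stay within distance $HR$ of the solution. Nonlinearity is essential there: on affine monotone equations, a fixed extragradient schedule obeying the same restrictions has residual $O(LRN^{-0.57})$.

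**Keywords** Monotone nonlinear equations, projection method, Barzilai-Borwein step, extragradient method, lower complexity bound.

**MSC(2010)** 65H10, 65K05, 47H05, 90C60.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We study the equation
$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$
assuming that some solution $x^*$ lies within distance $R$ of the starting point.

The method of Solodov and Svaiter [13], extended to constraints by Wang et al. [14], evaluates $F$ at a trial point and projects onto the resulting separating hyperplane. Zhang and Zhou [19] and Yu et al. [18] chose the trial point with the step of Barzilai and Borwein (BB) [2]. Recent methods combine such steps with three-term directions [5, 8]. In particular, Gao, Zhang and Bai [5] start their line search from a BB step and support the resulting acceleration with ablation experiments. Their analysis uses only the fact that this step is bounded above and below. This raises the question of how much the step size itself can contribute.

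When the direction is parallel to $-F(x_k)$ and the constraint is inactive, a projection method has the form
$$z_k=x_k-\alpha_kF(x_k),\qquad x_{k+1}=x_k-\xi_kF(z_k),\qquad \alpha_k,\xi_k\ge0. \tag{1.2}$$
The choice $\xi_k=\alpha_k$ gives the extragradient method [9]. Constant steps yield a residual $O(N^{-1/2})$ after $N$ iterations, while anchoring yields $O(N^{-1})$ without constraints [17]. Golowich et al. [6] used bilinear problems to show that the last iterate cannot beat $N^{-1/2}$ when the coefficients are stationary. If the steps vary but are bounded independently of $N$, a planar rotation gives the same conclusion.

Occasional very long steps are a different matter. They accelerate gradient descent on all smooth convex functions [1, 7]. They also accelerate first-order methods on bilinear saddle problems, as shown by Shugart and Altschuler [12] with negative steps and by Wu et al. [15] for the extragradient method. The recent sharp results on BB steps [10, 16] do not concern nonsymmetric monotone equations. We know of no earlier result that decides whether long steps improve the exponent $1/2$ for (1.2) on nonlinear monotone equations. Our results are as follows.

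- For $H\ge\max\{N,3\}$ we construct one equation on which every run of (1.2) has residual at least $cLR/(\sqrt N(\ln H)^{525})$, provided that its steps are at most $H/L$ and its iterates stay within distance $HR$ of $x^*$. The dimension depends on $H$.
- For projection methods with direction $-F(x_k)$, only the bound on the trial step is needed. The equation does not depend on the steps, so all BB formulas, line searches and randomized rules obeying that bound are covered. For polynomially bounded trial steps the best possible exponent is exactly $1/2$.
- On affine monotone equations an explicit extragradient schedule, obeying the same restrictions, has residual $O(LRN^{-0.57})$. Hence no affine example can prove the first result.

Section 2 states the algorithm and builds the test equation. Section 3 proves the lower bound. Section 4 applies it to projection methods and compares it with the affine case. Section 5 contains concluding remarks.

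## 2. Development of the test equation

Let $P_C$ denote the projection onto a closed convex set $C$. We consider the following family of methods.

---

**Algorithm 2.1.**

**Step 0.** Take $x_0\in\Omega$ and set $k=0$.

**Step 1.** Choose $\alpha_k\ge0$ by any rule and set $z_k=x_k-\alpha_kF(x_k)$.

**Step 2.** If $\langle F(z_k),x_k-z_k\rangle>0$, choose $\tau_k\in[0,2]$ by any rule and set $\xi_k=\tau_k\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$. Otherwise set $\xi_k=0$.

**Step 3.** Set $x_{k+1}=P_\Omega[x_k-\xi_kF(z_k)]$, increase $k$ by one and go to Step 1.

---

**Remark 2.1.** A spectral scaling of the direction is absorbed into $\alpha_k$. Evaluations spent on choosing the steps, such as rejected line-search trials, are not counted.

In this section and the next, $H$ is an integer larger than a suitable absolute constant, and $N\le H$. Numerical inequalities are asserted for such $H$, and constants in $O(\cdot)$ are absolute. We identify $\mathbb C$ with $\mathbb R^2$ and put
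$$\ell=\lceil100\ln H\rceil,\qquad K=\ell^5,\qquad N_*=K^{204}N .$$

A slow rotation is damped by (1.2) only through the products $\alpha_k\xi_k$, so acceleration requires many large products. We build monotone mappings whose iterates become huge when large products occur too often.

**Definition 2.1.** A *detector* is a pair $(G,v)$, where $\|v\|\le2$ and $G$ is a $3$-Lipschitz mapping of a Euclidean space such that $G(0)=0$ and
$$\langle G(w)-G(w'),w-w'\rangle\ge H^{-3}\|G(w)-G(w')\|^2\quad\text{for all }w,w'. \tag{2.1}$$

We use three families. A *size* is a power of two $M$ with $K^{204}\le M\le2H^2$.

**Problem 2.1 (kink).** For each power of two $\lambda\in[2/H,1]$, let $G(w)=\lambda w$ for $w\ge0$ and $G(w)=w$ for $w<0$. Take $v=1$.

**Problem 2.2 (cone).** For each size $M$, let $\nu=1/(K\sqrt M)$, $\lambda=\nu^2+i\nu$ and $C=\{(h,u)\in\mathbb R\times\mathbb C:|u|\le Kh\}$. Take $v=(1,1/K)$ and
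$$G(w)=(0,\lambda u)+\frac{20K(1+K^2)}{\sqrt M}\,(w-P_C[w]),\qquad w=(h,u).$$
For $h\ge0$ and $u\ne0$ this reads
$$G(h,u)=(0,\lambda u)+\frac{20K}{\sqrt M}\,(|u|-Kh)_+\Big(-K,\frac u{|u|}\Big). \tag{2.2}$$

**Problem 2.3 (tree).** For each size $M$, put
$$\nu=\frac1{K^5\sqrt M},\quad \sigma=\frac{K^{79}}M,\quad \eta=K^{-9},\quad r=K^6,\quad D=2\ell+1,$$
$$s_d=2^dK^{-19},\qquad b_d=\frac{2^dK^{11}}{\sqrt M},\qquad \beta=\frac{4(D+1)(2r+1)K^{30}}{\sqrt M}.$$
A *block* is a copy of $\mathbb R\times\mathbb C^\ell=\mathbb R^D$. On it define
$$A=\operatorname{diag}(\sigma,\lambda_0,\dots,\lambda_{\ell-1}),\qquad \lambda_j=\sigma+i\nu_j,\quad\nu_j=2^{-j}\nu,\qquad e=(1,\eta,\dots,\eta).$$

The variables form a rooted tree of blocks of depth $\ell$. For a block $w$ of depth $d<\ell$, consider the open cubes of the $D+1$ grids
$$s_d\mathbb Z^D+\frac{js_d}{D+1}(1,\dots,1),\qquad 0\le j\le D .$$
Keep those that meet the closed ball of radius $2H^{50}$ about $0$ and do not contain $0$. Each kept cube $Q$ gives the block $r$ children $w_{Q,1},\dots,w_{Q,r}$. With $b=b_{d+1}$ and
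$$B_Q(w)=\beta\operatorname{dist}_\infty(w,\mathbb R^D\setminus Q),\qquad \Delta_b=\Big\{f\in\mathbb R_+^r:\sum_jf_j\le b\Big\},$$
the *forces* of these children are
$$(f_1,\dots,f_r)=P_{\Delta_b}[(y_1,\dots,y_r)],\qquad y_j=B_Q(w)-\langle e,w_{Q,j}\rangle-2bj. \tag{2.3}$$
The root has force zero. The component of $G$ in a block with value $w$ and force $f$ is $Aw-fe$. The vector $v$ equals $e$ in the root and zero elsewhere.

**Remark 2.2.** The staggered thresholds in (2.3) adapt the maximum function of Nemirovsky and Yudin [11]. The projection has the form $f_j=(y_j-\theta)_+$ with $\theta\ge0$, and $\sum_jf_j=b$ whenever some $y_j\ge b$.

The shifted grids are a standard covering device. Each coordinate of a point is closer than $s_d/(2(D+1))$ to a wall in at most one grid. Hence every point $w$ lies in a cube $Q$ of some grid with
$$B_Q(w)\ge\frac{\beta s_d}{2(D+1)}=(2r+1)b_{d+1}. \tag{2.4}$$

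**Lemma 2.1.** *Problems 2.1–2.3 define at most $\ell$ pairs $(G,v)$, and each is a detector.*

**Proof.** There are at most $5\log_2H+4\le\ell$ pairs. In each case $\|v\|\le2$ and $G(0)=0$.

The kink satisfies (2.1) with constant $1$. The two terms of the cone mapping satisfy it with constants $1/2$ and $1$, so their sum does with constant $1/3$. Both mappings are therefore $3$-Lipschitz.

For the tree, let $\Delta$ denote differences between two arguments, and put $q_j=\langle e,w_{Q,j}\rangle$. Since $\langle\Delta f,\Delta y\rangle\ge\|\Delta f\|^2$, (2.3) gives
$$-\langle\Delta f,\Delta q\rangle\ge\|\Delta f\|^2-\sqrt r\,|\Delta B_Q|\,\|\Delta f\|\ge-\tfrac r4|\Delta B_Q|^2,\qquad \|\Delta f\|\le\|\Delta q\|+\sqrt r\,|\Delta B_Q|.$$
If two points do not lie in the same cube of a grid, the segment joining them meets a wall. Thus each grid contributes at most $\beta^2\|\Delta w\|^2$ to $\sum_Q|\Delta B_Q|^2$, where $w$ is the parent block. Moreover,
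$$r(D+1)\beta^2=O(\ell^3K^{78}/M)\le\sigma .$$
Summing over all blocks shows that $G$ is $\sigma/2$-strongly monotone, with Lipschitz constant at most $\|A\|+\|e\|(\|e\|+\sqrt\sigma)\le3$. Finally $\sigma/18\ge H^{-3}$, which gives (2.1). $\square$

The test mapping $F$ and its starting point $x_0$ consist of three parts.

*Rotations.* On $\mathbb C^J$, where $J=H^3$, the mapping $F$ multiplies the $j$th coordinate by $ij/(J\sqrt{N_*})$. Each coordinate starts at $J^{-1/2}$.

*Clock.* On one variable $\gamma\in\mathbb C$, starting at $1$, the mapping $F$ is multiplication by $(1+i)H^{-10}$. Put
$$\hat s(\gamma)=H^{10}(1-\operatorname{Re}\gamma),\qquad \hat y(\gamma)=\tfrac12H^{20}(1-\operatorname{Re}\gamma+\operatorname{Im}\gamma),$$
$$\Phi_{\bar t,\bar y}(s,y)=\min\{s-\bar t,\ y-\bar y-\bar t(s-\bar t)\}.$$
A *switch* is a function
$$\chi(\gamma)=P_{[0,1]}\big[3H^2\Phi_{\bar t,\bar y}(\hat s(\gamma),\hat y(\gamma))-1\big],\qquad (\bar t,\bar y)\in H^{-5}\mathbb Z^2\cap\big([0,H^2]\times[0,2H^4]\big).$$
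There are at most $H^{17}$ switches, and each is $H^{23}$-Lipschitz.

*Switched detectors.* For each detector $(G,v)$ above and each switch $\chi$, there is a variable $w$, starting at $0$, on which $F$ equals
$$\delta\,G\big(w/\delta+\chi(\gamma)v\big),\qquad \delta=H^{-40}.$$

**Lemma 2.2.** *The mapping $F$ is monotone and $4$-Lipschitz, and it has a zero $x^*$ with $\|x_0-x^*\|\le2$.*

**Proof.** By (2.1), each switched detector contributes at least
$$\delta^2\big(H^{-3}\|\Delta G\|^2-2\|\Delta G\|\,|\Delta\chi|\big)\ge-\delta^2H^{49}|\Delta\gamma|^2$$
to $\langle\Delta F,\Delta x\rangle$. There are at most $H^{18}$ of them, so the total loss is at most $H^{-13}|\Delta\gamma|^2$. The clock contributes $H^{-10}|\Delta\gamma|^2$ and the rotations contribute zero. Hence $F$ is monotone.

The Lipschitz constant is at most $3+6\delta H^{23}H^9\le4$. Let $x^*$ have components $-\delta\chi(0)v$ in the switched detectors and zero elsewhere. Then $F(x^*)=0$ and $\|x_0-x^*\|^2\le2+4\delta^2H^{18}\le4$. $\square$

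## 3. Complexity analysis

We apply (1.2) to the mapping of Lemma 2.2 under the following hypotheses:

(A1) $0\le\alpha_k,\xi_k\le H$ for $0\le k<N$.

(A2) $\|x_k-x^*\|\le2H$ for $0\le k\le N$.

For a step $k$ and an interval $I$ of steps, put
$$m_k=\alpha_k\xi_k,\quad \mu_k=\xi_k(\alpha_k+\xi_k),\quad T(I)=\sum_{k\in I}\xi_k,\quad W(I)=\sum_{k\in I}\mu_k,$$
$$\varphi_k(\lambda)=1-\xi_k\lambda+m_k\lambda^2,\qquad \pi_k(\lambda)=\prod_{l<k}\varphi_l(\lambda).$$
A coordinate on which $F$ acts as $\lambda$ is multiplied by $\varphi_k(\lambda)$ at step $k$. We call $x_k$ and $z_k$ the *query points of index $k$*.

**Lemma 3.1.** *Assume (A1)–(A2), and let $m_j\ge1/H$. Run (1.2) for any of the detectors $(G,v)$, starting from $v$ and using the steps $j+1,\dots,N-1$. Then all its iterates have norm less than $H^{50}$.*

**Proof.** The clock at a query point of index $k$ equals
$$(1-\alpha\lambda)\pi_k(\lambda)=1-s\lambda+y\lambda^2+\cdots,\qquad \lambda=(1+i)H^{-10},\quad\alpha\in\{0,\alpha_k\}.$$
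Here $s=t_k+\alpha$ and $y=y_k+\alpha t_k$, where $t_0=y_0=0$ and
$$t_{k+1}=t_k+\xi_k,\qquad y_{k+1}=y_k+\xi_kt_k+m_k .$$
The coefficients of this polynomial are bounded in modulus by those of $(1+H\lambda)^{2N+1}$, so the omitted terms are $O(H^{-24})$. Thus $\hat s=s+O(H^{-14})$ and $\hat y=y+O(H^{-4})$.

If $k\le j$, then $y_j\ge y_k+t_k(t_j-t_k)$. When $s>t_j$, this gives
$$y\le y_j+t_k(s-t_j)\le y_j+t_j(s-t_j).$$
Hence $\Phi_{t_j,y_j}(s,y)\le0$ for $k\le j$. If $k>j$, then $s-t_j\ge\xi_j\ge H^{-2}$ and $y-y_j-t_j(s-t_j)\ge m_j$. Hence $\Phi_{t_j,y_j}(s,y)\ge H^{-2}$ for $k>j$.

We have $t_j\le H^2$ and $y_j\le2H^4$. Rounding $(t_j,y_j)$ to the grid and replacing $(s,y)$ by $(\hat s,\hat y)$ changes $\Phi$ by $O(H^{-3})$. Therefore some switch equals $0$ at all query points of index at most $j$, and equals $1$ at all later ones.

The corresponding variable $w$ is zero through $x_{j+1}$. From then on, $w/\delta+v$ follows the run in the statement. If its norm reached $H^{50}$, the distance to $x^*$ would be at least $\delta(H^{50}-2)>2H$, contradicting (A2). $\square$

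**Lemma 3.2.** *Assume (A1)–(A2). For every interval $I$ and every $a\in[4,H]$,*
$$\sum_{k\in I,\ \alpha_k\ge a}\min\{\xi_k,1\}\le\ell\Big(1+\frac{8T(I)}a\Big). \tag{3.1}$$

**Proof.** Divide $I$ greedily into pieces, each a maximal run with $T\le a/8$ followed by one further step if there is one. There are at most $1+8T(I)/a$ pieces.

Take the kink with $\lambda\in[2/a,4/a)$. A step multiplies a positive iterate by
$$1-\xi_k\lambda(1-\alpha_k\lambda)\quad\text{if }\alpha_k\lambda\le1,\qquad 1+\xi_k(\alpha_k\lambda-1)\quad\text{otherwise}.$$
This factor is always at least $1-\xi_k\lambda$, and it is at least $1+\xi_k$ when $\alpha_k\ge a$. Within a run, $\prod(1-\xi_k\lambda)\ge1/2$.

Apply Lemma 3.1 after the first step of the run with $\alpha_j\ge a$ and $\xi_j\ge1/H$, if such a step exists. Since $\min\{\xi,1\}\le\log_2(1+\xi)$, the later steps of the run contribute at most $\log_2(2H^{50})$ to (3.1). The other steps of the piece contribute at most $3$. The total for the piece is at most $\ell$. $\square$

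Call step $k$ *forward* if $\xi_k\ge4\alpha_k$. Any other step has $\mu_k\le5m_k$, and we call it *probing* if $\xi_k\le K^{-9}\alpha_k$ and *balanced* otherwise. The step has *size $M$* if $M\le\mu_k<2M$.

An *$M$-window* is an interval $I$ with $W(I)\le KM$ and $|I|\le MK^{-161}$. By the Cauchy-Schwarz inequality, it satisfies
$$T(I)\le MK^{-80}. \tag{3.2}$$

**Lemma 3.3.** *Assume (A1)–(A2). An $M$-window contains at most $\ell$ probing steps of size $M$.*

**Proof.** Suppose otherwise, and run Problem 2.2 on the part of the window after the first such step. For an iterate $(h,u)$ put $\rho=Kh/|u|$. Initially $\rho=K^2$.

Consider a step at which $\rho\ge K^2/2$, and omit its index. The iterate lies in $C$, so the trial point is $(h,(1-\alpha\lambda)u)$. By (2.2),
$$h^+=h+Kp|u|,\qquad u^+=(\varphi(\lambda)-p\zeta)u,\qquad \rho^+=\frac{\rho+K^2p}{|\varphi(\lambda)-p\zeta|}, \tag{3.3}$$
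where
$$p=\frac{20K\xi}{\sqrt M}\big(|1-\alpha\lambda|-\rho\big)_+,\qquad \zeta=\frac{1-\alpha\lambda}{|1-\alpha\lambda|}.$$

Put $\varepsilon=\nu^2(\xi+2\mu)$. Then $\operatorname{Re}\varphi(\lambda)\ge1-\varepsilon$ and $|\varphi(\lambda)|\le1+\varepsilon$, and $\sum\varepsilon\le3/K$ over the window.

If $p>0$, then $|1-\alpha\lambda|>K^2/2$. This implies $|1-\alpha\lambda|\le2\alpha\nu$ and $\operatorname{Re}\zeta\le2/K^2$. Consequently $p\le40m/M$ and $\sum p\le40K$, and
$$|\varphi(\lambda)-p\zeta|\ge1-\varepsilon-\frac{2p}{K^2},\qquad \sum\Big(\varepsilon+\frac{2p}{K^2}\Big)\le\frac{83}K\le\frac12. \tag{3.4}$$

By (3.3), $\min\{\rho^+,K^2\}\ge\min\{\rho,K^2\}/(1+\varepsilon)$. Hence $\rho\ge K^2/2$ throughout the window, by induction. Equations (3.3) and (3.4) also give $\rho\le2K^2(1+40K)\le82K^3$.

A probing step of size $M$ has $m\ge M/2$ and $\alpha^2\ge K^9M/2$. Thus $\alpha\nu\ge2\rho$ and $p\ge10m/M\ge5$, so this step multiplies $|u|$ by at least $3$. By (3.4), all other steps together reduce $|u|$ by at most a factor $2$. We reach $|u|\ge3^\ell/(2K)>H^{50}$, contradicting Lemma 3.1. $\square$

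**Lemma 3.4.** *Assume (A1)–(A2). An $M$-window contains at most $\ell$ balanced steps of size $M$.*

**Proof.** Suppose otherwise. Let $I$ be the part of the window after the first such step, and run Problem 2.3 on $I$. By Lemma 3.1 its iterates have norm less than $H^{50}$. In this proof, $x_l$ and $z_l$ denote components in a single block. Every balanced step $k$ of size $M$ satisfies
$$\frac{\sqrt M}5\le\alpha_k\le\sqrt{2K^9M},\qquad \xi_k\ge K^{-5}\sqrt M. \tag{3.5}$$

*Step 1: motion of a block.* Every diagonal entry $\lambda$ of $A$ satisfies $|\lambda|^2\le2\nu^2$, so $|\lambda|^2W(I)\le2K^{-9}$. We use the bound $|\ln(1+y)-y|\le|y|^2$ for $|y|\le1/2$. For every subinterval $I'$ of $I$ it gives
$$\prod_{k\in I'}\varphi_k(\lambda)=\exp\big(-\lambda T(I')+\varepsilon\big),\qquad|\varepsilon|\le2|\lambda|^2KM. \tag{3.6}$$
By (3.2), $\sigma T(I)\le1/K$. Hence these products have modulus in $[0.9,1.1]$, and they are positive for $\lambda=\sigma$.

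Let $c_l\ge0$ be $\xi_l$ times the force of the block at the trial point of step $l$. If its force vanishes at all iterates of index less than $k$, then
$$x_k=\sum_{l<k}c_l\prod_{l<l'<k}\varphi_{l'}(A)\,e. \tag{3.7}$$
The root has this form with a single coefficient $1$, assigned to the step preceding $I$.

Put $\bar\alpha=K^{23}\sqrt M/10$. For $0\le\alpha\le\bar\alpha$ we have $\alpha\sigma\le0.1$ and $\eta^2\sum_j|1-\alpha\lambda_j|\le\eta^2(\ell+2\bar\alpha\nu)\le0.21$. Therefore (3.7) implies
$$\frac12\sum_{l<k}c_l\le\langle e,x_k-\alpha Ax_k\rangle\le2\sum_{l<k}c_l\qquad(0\le\alpha\le\bar\alpha). \tag{3.8}$$

Say that a block of depth $d$ is *charged at step $k'$* if its force vanishes at all iterates with index in $I$, and
$$c_{k'}\ge2^d,\qquad\sum_{l\ne k'}c_l\le2^dK^{-10}.$$
The root is charged at the step preceding $I$. We prove the following claim.

*If a block of depth $d<\ell$ is charged at $k'$, and $k>k'$ is a balanced step of size $M$ in $I$, then one of its children is charged at $k$.*

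Applying the claim $\ell$ times produces an iterate with a coordinate at least $0.9\cdot2^\ell>H^{50}$, which is the desired contradiction.

*Step 2: location of the trial point.* Work in the charged block and put $\kappa=c_{k'}$. The point $z_k$ has norm at most $2H^{50}$ and first coordinate at least $0.8\cdot2^d$. Thus a cube $Q$ satisfying (2.4) at $z_k$ is one of the kept cubes. Put
$$E=\{l\in I:\ l<k,\ \alpha_l\ge\alpha_k/2,\ T([l,k))\le6/\nu\}.$$
We show that a query point of index at most $k$, other than $z_k$, can lie in $Q$ only if it is $z_l$ with $l\in E$.

Query points of index at most $k'$ have first coordinate at most $1.1\cdot2^dK^{-10}$, so they lie outside $Q$. Any remaining point has the form $x_l-\alpha Ax_l$, with $k'<l\le k$ and $\alpha\in\{0,\alpha_l\}$. Put $t=T([l,k))+\alpha_k$.

If $\alpha\ge3/\nu$, its $\lambda_0$-coordinate has modulus at least $2.4\kappa\eta$. That of $z_k$ has modulus at most $1.4\kappa\eta$, so the point lies outside $Q$.

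Suppose instead that $\alpha\le t/2$. Take the least $j$ with $\nu_jt\le1/10$. It exists because $t\le2H^2$. Either $j=0$ or $\nu_jt>1/20$. Since $\sigma\le\nu$ and $\sigma t\le1/20$, in both cases
$$\sigma\le\nu_j,\qquad \nu_jt\ge K^{-5}/5.$$
Let $U$ and $U'$ be the contributions of $c_{k'}$ to the $\lambda_j$-coordinates of our point and of $z_k$. By (3.6), $U'/U=\exp(-\lambda_j(t-\alpha)+\varepsilon)$, where
$$|\varepsilon|\le4\nu_j^2KM+2\nu_j^2(\alpha^2+\alpha_k^2)\le\nu_jt\big(20K^{-4}+\tfrac14\big)\le0.3\,\nu_jt .$$
The angle between $U$ and $U'$ therefore lies in $[K^{-5}/25,\,0.13]$. As $|U'|\ge0.8\kappa\eta$, we obtain $|U-U'|\ge\kappa\eta K^{-5}/40$. The other coefficients change this difference by at most $3\kappa\eta K^{-10}$. It still exceeds $\sqrt2\,s_d$, so the point lies outside $Q$.

Only the case $t/2<\alpha<3/\nu$ remains, and then the point is $z_l$ with $l\in E$. Note also that $\alpha_l<3/\nu\le\bar\alpha$ whenever $l<k$ and $z_l\in Q$.

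*Step 3: an untouched child.* Consider the $r$ children belonging to $Q$, and put $b=b_{d+1}$. At iterates of index at most $k$ we have $B_Q=0$. Induction with (3.8) shows that $y_j<0$ there, so all their forces vanish at these iterates.

At an earlier trial point with $B_Q=0$, a nonzero force requires $\alpha_l>\bar\alpha$ and a child that is already nonzero, again by (3.8). Hence the first step before $k$ with a nonzero force lies in $E$, and so does every later one before $k$. By Lemma 3.2 and (3.5),
$$\sum_{l\in E}\min\{\xi_l,1\}\le\ell(1+480K^5)<\frac{r-1}2. \tag{3.9}$$

Suppose that child $j+1$ receives its first nonzero force at a step $l<k$. Then $B_Q>0$ at this trial point, so $\alpha_l\le\bar\alpha$. Remark 2.2 gives $y_j\le\theta+b<y_{j+1}+b$, which means that $\langle e,w_{Q,j}\rangle>b$ there. By (3.8), the coefficients of child $j$ before step $l$ sum to more than $b/2$.

Consequently, if child $r$ receives a force before step $k$, then children $1,\dots,r-1$ accumulate more than $b/2$ during pairwise disjoint intervals of steps. Forces are at most $b$, so each interval contributes more than $1/2$ to the sum in (3.9). This is impossible. Thus child $r$ is still zero at both query points of index $k$.

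*Step 4: transfer of the charge.* At the trial point of step $k$, (2.4) now gives $y_r\ge b$. The forces sum to $b$, so some child $j$ has force at least $b/r$. For this child, (3.5) yields $c_k\ge2^{d+1}$.

Everywhere we have
$$B_Q\le\beta s_d/2=(D+1)(2r+1)b\le2^{d+1}K^{-11}.$$
Since $y_j>0$ at this trial point and $\alpha_k\le\bar\alpha$, (3.8) gives $\sum_{l<k}c_l\le2\cdot2^{d+1}K^{-11}$.

After step $k$, induction with (3.8) gives $\langle e,w_{Q,j}\rangle\ge2^d>B_Q$ at every iterate, and at every trial point with $\alpha_l\le\bar\alpha$. The force vanishes at all these points. Therefore
$$\sum_{l>k}c_l\le b\sum_{l\in I,\ \alpha_l>\bar\alpha}\xi_l\le\frac{bKM}{\bar\alpha}=10\cdot2^{d+1}K^{-11}.$$
Child $j$ is charged at $k$, which proves the claim. $\square$

We now turn to the rotations. Let $g$ be a complex polynomial of degree at most $n_0$, where $1\le n_0\le2H$, and let $\|g\|_\infty$ be its maximum modulus on $[0,1]$. Markov's inequality [3] states that $\|g'\|_\infty\le2n_0^2\|g\|_\infty$. Thus $|g|\ge\|g\|_\infty/2$ on an interval of length $1/(4n_0^2)$, which contains at least $J/(9n_0^2)$ of the points $j/J$, $1\le j\le J$. It follows that
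$$\Big(\frac1J\sum_{j=1}^J|g(j/J)|^2\Big)^{1/2}\ge\frac{\|g\|_\infty}{6n_0}\ge\frac{|g'(0)|}{12n_0^3}. \tag{3.10}$$
For $X>0$, put
$$\Lambda(X)=\sum_{k<N}\min\{\mu_k/X,1\},\qquad S=\sum_{k\ \text{not forward}}\min\{\mu_k/N_*,1\}.$$

**Lemma 3.5.** *Assume (A1)–(A2). Then $\Lambda(KN_*)\le4\ell+480K^{-1/2}S$.*

**Proof.** Apply (3.10) to $g(t)=\pi_N(it/\sqrt{N_*})$. By (A2) and conjugate symmetry, $|g|\le H^3$ on $[-1,1]$.

Let $\theta$ be a centered Cauchy variable with scale $\theta_0=K^{-1/2}$, and put $\nu=\sin\theta/\sqrt{N_*}$. We show that every step satisfies
$$\mathbb E\ln|\varphi_k(i\nu)|\ge\frac1{120}\min\Big\{\frac{\mu_k}{KN_*},1\Big\}-4\theta_0\min\Big\{\frac{\mu_k}{N_*},1\Big\}, \tag{3.11}$$
with the last term omitted for forward steps. Summing (3.11) and using $\mathbb E\ln|\pi_N(i\nu)|\le3\ln H$ then proves the lemma.

For a forward step,
$$|\varphi_k(i\nu)|^2\ge1+(\xi_k^2-2m_k)\nu^2\ge1+\tfrac25\mu_k\nu^2.$$
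We have $|\sin\theta|\ge\theta_0/2$ with probability at least $1/3$, and $\ln(1+t)\ge\min\{t,1\}/2$ for $t\ge0$. These facts give (3.11).

For any other step, put $y=m_k/N_*$, so that $y\le\mu_k/N_*\le5y$. Then $|\varphi_k(i\nu)|\ge|1-y\sin^2\theta|$. If $y\le1/2$, the expectation is at least
$$-2y\,\mathbb E\sin^2\theta=-y(1-\exp(-2\theta_0))\ge-2y\theta_0,$$
which implies (3.11). If $y>1/2$, note that $\exp(2i\theta)(1-y\sin^2\theta)$ is bounded and analytic in the upper half-plane. The Poisson inequality at $i\theta_0$ gives
$$\mathbb E\ln|1-y\sin^2\theta|\ge\ln(1+y\sinh^2\theta_0)-2\theta_0\ge\tfrac12\min\{y/K,1\}-2\theta_0,$$
and (3.11) follows again. $\square$

**Lemma 3.6.** *Assume (A1)–(A2). Then $S\le50\ell^3$.*

**Proof.** Fix a size $M$. Divide all steps greedily into pieces, each a maximal $M$-window followed by one further step if there is one. Every piece except the last has length greater than $MK^{-161}$ or satisfies $W>KM$. By Lemmas 3.3 and 3.4, the number $n_M$ of steps of size $M$ that are not forward satisfies
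$$n_M\le3\ell\Big(1+\frac{NK^{161}}M+\Lambda(KM)\Big).$$
Since $\min\{M/N_*,1\}\Lambda(KM)\le\Lambda(KN_*)$, these steps contribute at most $6\ell(2+\Lambda(KN_*))$ to $S$.

There are at most $\ell$ sizes. The steps that have no size satisfy $\mu_k<2K^{204}$ and contribute at most $2$. Lemma 3.5 now gives
$$S\le2+6\ell^2\big(2+4\ell+480K^{-1/2}S\big).$$
Because $K=\ell^5$, the coefficient of $S$ on the right is at most $1/2$. The bound follows. $\square$

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $L,R>0$, $N\ge1$ and $H\ge\max\{N,3\}$. There are a dimension $n$, a monotone $L$-Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$, a zero $x^*$ and a point $x_0$ with $\|x_0-x^*\|\le R$, such that every run of (1.2) with*
$$0\le\alpha_k,\xi_k\le H/L\quad(k<N),\qquad\|x_k-x^*\|\le HR\quad(k\le N)$$
*satisfies*
$$\|F(x)\|\ge\frac{cLR}{\sqrt N(\ln H)^{525}}\qquad\text{for all }x\in\{x_0,\dots,x_N,z_0,\dots,z_{N-1}\}. \tag{3.12}$$

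**Proof.** Enlarging $H$ to a sufficiently large integer changes only $c$. First consider the mapping of Lemma 2.2 under (A1)–(A2), and fix $k\le N$.

For the steps $l<k$ that are not forward, put $y_l=m_l/N_*$, and define
$$q(x)=(1-x)^{\lceil\sum_{y_l\le1}y_l\rceil}\prod_{y_l>1}(1-y_lx).$$
Forward steps have $|\varphi_l(i\nu)|\ge1$, and all steps have $|\varphi_l(i\nu)|\ge|1-m_l\nu^2|$. Also $1-yx\ge(1-x)^y$ for $x,y\in[0,1]$. Hence
$$|\pi_k(it/\sqrt{N_*})|\ge|q(t^2)|\qquad(0\le t\le1).$$

The polynomial $g(t)=tq(t^2)$ has $g'(0)=1$. By Lemma 3.6 its degree is at most $2S+3\le K$. Keeping only the rotation coordinates and applying (3.10), we obtain
$$\|F(x_k)\|\ge\frac1{12K^3\sqrt{N_*}}=\frac1{12\,\ell^{525}\sqrt N}.$$
The same bound holds at $z_k$, because $|1-i\alpha_k\nu|\ge1$.

For general $L$ and $R$, use the mapping $x\mapsto(LR/8)F(2x/R)$, and multiply $x_0$ and $x^*$ by $R/2$. Steps in $[0,H/L]$ correspond to normalized steps in $[0,H/4]$, and the bound on the iterates becomes (A2). $\square$

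## 4. Applications

### 4.1. Spectral and BB projection methods

**Theorem 4.1.** *Let $L,R>0$, $N\ge1$ and $H\ge\max\{N,3\}$.*

*(i) There is a monotone $L$-Lipschitz problem (1.1), with a solution within distance $R$ of $x_0$, on which every run of Algorithm 2.1 with $\alpha_k\le H/L$ satisfies (3.12), for an absolute constant $c>0$. One may take $\Omega=\mathbb R^n$ or $\Omega=\mathbb R^n_+$.*

*(ii) On every monotone $L$-Lipschitz problem (1.1) with a solution within distance $R$ of $x_0$, the choice $\alpha_k=1/(\sqrt2L)$, $\tau_k=1$ gives $\min_{k<N}\|F(x_k)\|\le2LR/\sqrt N$.*

**Proof.** If the test in Step 2 succeeds, put $\delta_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|$. Otherwise put $\delta_k=0$. Since $\langle F(z_k),z_k-x^*\rangle\ge0$, we have the standard estimate [13]
$$\|x_{k+1}-x^*\|^2\le\|x_k-\xi_kF(z_k)-x^*\|^2\le\|x_k-x^*\|^2-\tau_k(2-\tau_k)\delta_k^2. \tag{4.1}$$

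(i) Enlarge $H$, if necessary, so that $2\sqrt H(\ln H)^{525}/c\le H$, where $c$ is the constant of Theorem 3.1. This changes the final bound only by an absolute factor. Take the mapping of that theorem, translated so that the closed ball of radius $R$ about $x^*$ lies in $\Omega$. By (4.1), the iterates stay in this ball and $P_\Omega$ is inactive.

It remains to show that $\xi_k\le H/L$. Suppose this holds before step $k$. Apply Theorem 3.1 to the run that agrees with ours up to $z_k$ and has $\xi_k=0$ and zero steps afterwards. This gives (3.12) at $z_k$. As $\xi_k\|F(z_k)\|\le2R$, we obtain $L\xi_k\le2\sqrt N(\ln H)^{525}/c\le H$. By induction, Theorem 3.1 applies to the whole run.

(ii) We may assume that $F(x_k)\ne0$ for $k<N$. Since $\|F(z_k)-F(x_k)\|\le\|F(x_k)\|/\sqrt2$, the angle between $F(z_k)$ and $F(x_k)$ is at most $\pi/4$. Hence $\delta_k\ge\|F(x_k)\|/(2L)$. Summing (4.1) proves the bound. $\square$

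**Remark 4.1.** If $\ln H=N^{o(1)}$, the best dimension-independent worst-case residual of Algorithm 2.1 with trial steps at most $H/L$ is therefore $LR\,N^{-1/2+o(1)}$. This holds even for rules that know $F$ completely.

### 4.2. The extragradient method on affine equations

Acceleration by step sizes is already known for bilinear problems [12, 15]. We include a short construction for all affine monotone mappings, because it obeys the hypotheses of Theorem 3.1. Its recursive form is modeled on the silver schedule [1].

Put $a_j=(7/2)^{j/2}/4$ and $\mathcal S_0=(1/2)$. Let $\mathcal S_{j+1}$ consist of three copies of $\mathcal S_j$ followed by the number $a_j/\sqrt2$. These lists are initial segments of one infinite sequence $(h_k)$.

**Theorem 4.2.** *Let $F$ be affine, monotone and $L$-Lipschitz, with $F(x^*)=0$ and $\|x_0-x^*\|\le R$. Run (1.2) with $\alpha_k=\xi_k=h_k/L$. For every $N\ge1$, the first $N$ steps are at most $N/L$, and*
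$$\|x_N-x^*\|\le3R,\qquad\|F(x_N)\|=O(LRN^{-0.57}).$$

**Proof.** Scale so that $L=1$, and write $F(x)=A(x-x^*)$. The numerical range of $A$ lies in $\mathcal D=\{\lambda:|\lambda|\le1,\ \operatorname{Re}\lambda\ge0\}$. The theorem of Crouzeix and Palencia [4] gives $\|g(A)\|\le(1+\sqrt2)\max_{\mathcal D}|g|$ for every polynomial $g$.

Let $g_j(\lambda)=\prod_{h\in\mathcal S_j}(1-h\lambda+h^2\lambda^2)$. We claim that
$$|(1+a_j\lambda)g_j(\lambda)|\le1\qquad(\lambda\in\mathcal D). \tag{4.2}$$

For $j=0$, put $y=\lambda/2$, so that $g_0=(1+y^3)/(1+y)$. The claim follows from
$$|1+y|^2-|1+y/2|^2=\operatorname{Re}y+\tfrac34|y|^2,\qquad |1+y^3|^2\le1+\tfrac12\operatorname{Re}y+\tfrac1{16}|y|^2,\qquad|1+y/2|^2\le\tfrac{25}{16}.$$

For the induction step, put $h=a_j/\sqrt2$. It suffices to show that
$$\frac{(1-h\lambda+h^2\lambda^2)(1+a_{j+1}\lambda)}{(1+a_j\lambda)^3}$$
has modulus at most $1$ in the right half-plane, where it is bounded and analytic. On the imaginary axis, with $x=a_j^2|\lambda|^2$, this is the inequality
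$$\big(1-\tfrac x2+\tfrac{x^2}4\big)\big(1+\tfrac72x\big)=1+3x-\tfrac32x^2+\tfrac78x^3\le(1+x)^3 .$$
The maximum principle proves (4.2).

The list $\mathcal S_j$ has length $(3^{j+1}-1)/2$. Take the largest $j$ for which this is at most $N$. The first $N$ steps consist of $\mathcal S_j$ followed by complete lists of index at most $j$, so each step is at most $\max\{1/2,a_j\}\le N$. By (4.2), $|\pi_N(\lambda)|\le1$ and $|\lambda\pi_N(\lambda)|\le1/a_j$ on $\mathcal D$. The theorem follows, since $N<3^{j+2}/2$ and $\ln(7/2)/(2\ln3)>0.57$. $\square$

## 5. Concluding remarks

For projection methods with direction $-F(x_k)$, no rule with polynomially bounded trial steps improves the dimension-independent worst-case exponent of a constant step. The same holds for extragradient methods whose nonnegative steps and iterates are polynomially bounded, although such methods can be accelerated on affine equations. Within these bounds, a better exponent requires a change in the iteration itself, such as anchoring.

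The result concerns asymptotic worst-case behavior. We have not optimized the constant or the logarithmic exponent, and the test equation has dimension $\exp(O(\ln^3H))$, so we report no numerical experiments. The theorems do not cover negative steps or three-term directions such as those in [5]. We leave these cases open, together with the question of whether the logarithmic factor can be removed.

## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization*, arXiv:2309.16530, 2023.

[2] J. Barzilai and J. Borwein, *Two-point step size gradient methods*, IMA Journal of Numerical Analysis, 1988, 8, 141–148.

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[4] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM Journal on Matrix Analysis and Applications, 2017, 38, 649–655.

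[5] P. Gao, R. Zhang and J. Bai, *Two modified Barzilai-Borwein projection methods with applications to image restoration*, available online October 2026.

[6] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, Conference on Learning Theory, 2020.

[7] B. Grimmer, *Provably faster gradient descent via long steps*, SIAM Journal on Optimization, 2024, 34, 2588–2608.

[8] K. Hamiss, M. Alshahrani and M. N. Syed, *Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity*, arXiv:2605.15570, 2026.

[9] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, 1976, 12, 747–756.

[10] D. Li, X. Jiang and M. Hong, *Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

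[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] H. Shugart and J. M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, arXiv:2505.01423, 2025.

[13] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1998, 355–369.

[14] C. Wang, Y. Wang and C. Xu, *A projection method for a system of nonlinear monotone equations with convex constraints*, Mathematical Methods of Operations Research, 2007, 66, 33–46.

[15] Y. Wu, W. Zheng, Y. Cai and H. Luo, *Accelerating min-max optimization via power-law stepsizes*, preprint, 2026 (cited from memory; not used in the proofs).

[16] S. Yang and Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.

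[17] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, International Conference on Machine Learning, 2021.

[18] Z. Yu, J. Lin, J. Sun, Y. Xiao, L. Liu and Z. Li, *Spectral gradient projection method for monotone nonlinear equations with convex constraints*, Applied Numerical Mathematics, 2009, 59, 2416–2423.

[19] L. Zhang and W. Zhou, *Spectral gradient projection method for solving nonlinear monotone equations*, Journal of Computational and Applied Mathematics, 2006, 196, 478–484.
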